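# NOISE VARIABLES CAN JAM THE SAMPLER OF A GIBBS POSTERIOR: A SMOOTHING THRESHOLD FOR VARIABLE SELECTION

Claude

*Autonomous unpublished manuscript*

Jiang and Tanner (2008) showed that a Gibbs posterior with variable selection can have excess classification error close to $n^{-1/2}$, and they proposed a data augmentation sampler for it. We ask whether the output of that sampler inherits the guarantee. Our setting has polynomially many independent $\pm1$ candidate variables, a fixed temperature, standard normal prior coefficients, and a size limit $r$ with $r^3\le n^{1-\delta}\sigma$, where $\sigma$ is the smoothing parameter. The sampler starts from the empty model and scans the informative variables first. If $\sigma=o(\sqrt{\log n/n})$, then under smoothness and centering conditions no informative variable is selected during $\exp\{c\sqrt{n\sigma/(r\log n)}\}$ iterations, with probability tending to one. This happens in a class of correctly specified logit and probit models. In the same class, if $r=n^{o(1)}$ accommodates the true model and $\sigma$ is a large enough multiple of $\sqrt{\log n/n}$, then $O(n)$ iterations give excess error at most $n^{-1/2+\xi}$ for any $\xi>0$. With one informative variable, the ratio of our two bounds on the critical $\sigma$ tends to one as the polynomial order of the dimension grows.

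**1. Introduction.** Suppose that $n$ independent copies of $(y,x)$ are observed, where $y\in\{0,1\}$ and $x$ has $K\ge n$ components. The goal is a sparse linear rule with small error $R(\beta)=P\{y\ne1[x^T\beta>0]\}$.

Jiang and Tanner (2008), cited below as JT, draw $\beta$ from a Gibbs posterior. It combines a smoothed empirical error with a normal-binary prior that limits the model size. Their risk bounds hold at every fixed temperature, and for any smoothing parameter $\sigma=O(\sqrt{\log n/n})$ that decreases at most polynomially. The smoothing makes possible a Gibbs sampler whose steps are all standard draws. JT conjecture that this sampler converges, and they suggest that a low temperature or a large $\sigma$ may speed it up.

The present paper determines how far the risk guarantee extends from the posterior to the sampler.

*An example.* Let $K=n^2$, let $x_1$ be uniform on $[-1,1]$, and let $x_2,\dots,x_K$ be random signs, all independent. Take
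$$P(y=1\mid x)=\{1+e^{-A(x_1+0.98x_2)}\}^{-1}.$$
As $A\to\infty$, the Bayes error tends to $0$ and the error of $1[x_1>0]$ tends to $0.49$. Fix $A$ so that the first is below $0.01$ and the second is above $0.48$. Use the size limit $\lfloor2\log^2n\rfloor$, the same prior expected size before truncation, $\sigma=n^{-1/2}$, and any fixed temperature.

By Proposition 2(ii) of JT, a posterior draw has error below $0.01$ with probability tending to one. Now start their sampler from $1[x_1>0]$. We show that, with probability tending to one, *every one* of its first $\exp\{cn^{1/4}/(\log n)^{3/2}\}$ iterates has error above $0.48$. If $\sigma$ is multiplied by a large enough constant times $\sqrt{\log n}$, then $O(n)$ iterations reach the Bayes error up to $n^{-1/2+\xi}$. Both choices of $\sigma$ satisfy the conditions of JT.

Informally, the failure has two causes. When $\sigma$ is small, the latent variables say too little about the labels for the selection step to favor $x_2$ over $K$ competitors. Also, the empirical risk is rough, so a noise variable admitted by chance can slide into a deep well and remain there. Such variables fill the model before $x_2$ is admitted even once.

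*Earlier work.* Later risk theory includes Chen and Lee (2018) on best subset prediction and Syring and Martin (2023) on Gibbs posterior concentration. These results concern exact optimizers and exact posteriors.

On the computational side, Yang, Wainwright and Jordan (2016) prove rapid mixing for variable selection in linear regression, using a size limit and swap moves. They also give a slowly mixing example without the limit. For probit data augmentation without selection, Johndrow, Smith, Pillai and Dunson (2019) show that short steps can cause a polynomial slowdown, and Ascolani and Zanella (2025) give polynomial upper bounds using log-concavity. Zhang, Liang and Charikar (2017) show that suitably heated Langevin dynamics can escape spurious minima of the empirical zero-one risk. We know of no earlier running time analysis of the JT sampler.

A bottleneck argument would show only that some starting point is bad. Failure from the empty state is a stronger statement; compare Chen, Mossel and Zadik (2023) for planted cliques. Our proof uses the fact that a Markov chain has only a finite amount of relative entropy to lose. This idea is taken from Balasubramanian et al. (2022) and Liu et al. (2024), who use it to obtain positive guarantees. Here it bounds the total time during which the model has room for another variable.

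Section 2 describes the sampler and Section 3 states the results. Section 4 contains the proofs, with supplementary estimates in Section 4.3. Section 5 discusses what remains open.

**2. The Gibbs posterior and its sampler.**

2.1. *Parameterization and prior.* Write $\beta=(\beta_1,\tilde\beta)$ with $\beta_1=\pm1$, and similarly $x=(x_1,\tilde x)$. The *model* $J\subset\{2,\dots,K\}$ is the support of $\tilde\beta$. Its members are called *active*.

Under the prior $\pi$, the sign $\beta_1$ is uniform. Indices enter $J$ independently with probability $\lambda$, conditionally on $|J|\le r$. Active coefficients are independent $N(0,1)$. In the notation of JT, $V_\gamma$ is the identity and $\bar r_n=r+1$.

Put $s=2y-1$, fix an inverse temperature $\psi>0$, and define
$$\ell(v)=-\log\{e^{-\psi}+(1-e^{-\psi})\Phi(v)\},\qquad m_i=\frac{s^{(i)}x^{(i)T}\beta}{\sigma},\qquad U=\sum_{i=1}^n\ell(m_i).$$
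Then $U$ is $n\psi$ times the smoothed sample risk of JT. The Gibbs posterior is proportional to $e^{-U}\pi$.

2.2. *The algorithm.* We use the coordinates $z=\sqrt n\,\tilde\beta/\sigma$ and the normalized columns $X_j=n^{-1/2}(x_j^{(1)},\dots,x_j^{(n)})^T$. For a model $I$, set
$$A_I=X_I^TX_I+\frac{\sigma^2}{n}\mathrm{Id},\qquad M_I=\mathrm{Id}-X_IA_I^{-1}X_I^T,\qquad \varepsilon=\frac{\lambda}{1-\lambda}\frac{\sigma}{\sqrt n}.$$
One iteration of the algorithm in Section 7 of JT is then as follows.

*Step 1.* Draw $Z^{(i)}=x^{(i)T}\beta+\sigma W_i$ independently. The density of $W_i$ is proportional to the standard normal density, multiplied by $e^{-\psi}$ where $s^{(i)}Z^{(i)}<0$. Put $Y(b)=(Z-b\sqrt nX_1)/\sigma$.

*Step 2a.* Draw $\beta_1=\pm1$ with weights $\exp\{-Y(\beta_1)^TM_JY(\beta_1)/2\}$, and set $Y=Y(\beta_1)$.

*Step 2b.* Visit $j=2,\dots,K$ in order. Let $I$ be the current model with $j$ removed. If $|I|=r$, leave $j$ out. Otherwise include it with odds
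$$\varepsilon q^{-1/2}\exp\{(X_j^TM_IY)^2/(2q)\},\qquad q=\sigma^2/n+X_j^TM_IX_j.\tag{1}$$
This is the ratio of the two model weights in JT, simplified by a Schur complement.

*Step 3.* For the resulting model $I$, set $z_I'=A_I^{-1}X_I^TY+A_I^{-1/2}N_I$. Here $N_2,\dots,N_K$ are fresh standard normal variables.

The iterates are denoted by $\beta^t$, and the start is always $\beta^0=(1,0,\dots,0)$.

REMARK 1. For fixed data, the convergence conjectured by JT does hold. Every state, including $\beta^0$, moves to $\beta^0$ with positive probability. From $\beta^0$, every set of positive posterior mass can be reached in one iteration. Every transition law is absolutely continuous with respect to the posterior. An irreducible aperiodic chain with this last property converges to its invariant law in total variation from every start [Tierney (1994), Theorem 1 and Corollary 1]. The difficulty lies in the time required.

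**3. Results on risk performance of the sampler: two regimes.** The results draw on the following conditions.

(X). The variables $x_2,\dots,x_K$ are independent uniform signs. For a fixed $k\ge2$, the vector $(y,x_1,\dots,x_k)$ has a law not depending on $n$ and is independent of $(x_{k+1},\dots,x_K)$. Given $\tilde x$, the pair $(x_1,s)$ has a density $p_\pm(v\mid\tilde x)$ at $(v,\pm1)$, which vanishes for $|v|>1$ and is Lipschitz on $[-1,1]$. The marginal density of $x_1$ is positive on $[-1,1]$.

(Z). The function $\rho(u)=P\{y\ne1[x_1+u>0]\}$ is minimized at $0$, and $\rho(0)<\min\{P(y=0),P(y=1)\}$.

(T). For some fixed $\delta>0$,
$$n\le K\le n^{O(1)},\qquad 1\le\lambda K\le r+1,\qquad \sigma=O(\sqrt{\log n/n}),\qquad 1\le r^3\le n^{1-\delta}\sigma.$$

($\kappa$). For fixed $\alpha\ge1$ and $\kappa>0$, we have $K=n^{\alpha+o(1)}$, $r=n^{o(1)}$ and $\sigma=\kappa\sqrt{2\log n/n}$.

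(M). The variable $x_1$ is uniform on $[-1,1]$ and independent of the independent uniform signs $x_2,\dots,x_K$. Moreover,
$$P(y=1\mid x)=F(x^T\beta^*),\qquad \beta^*=(1,b_2,\dots,b_k,0,\dots,0).$$
The $b_j$ are fixed and nonzero, with $\sum|b_j|<1$. The fixed link $F$ is continuously differentiable, with $F'>0$ and $F(-v)=1-F(v)$.

We call $x_2,\dots,x_k$ *informative* and the later variables *noise*. Condition (Z) says that $x_1$ is centered at its best threshold and predicts better than a constant.

Condition (M) allows logit and probit links of any scale. It implies (X). It also implies (Z), since $E(s\mid x_1=v)$ is then odd and strictly increasing. Under (M), $\beta^*$ gives the Bayes rule and $R(\beta^*)<\rho(0)$.

The strength of the signal is measured by
$$g_j(v)=E[x_j(p_+-p_-)(v\mid\tilde x)],\qquad \Gamma=\psi\max_{2\le j\le k}\sup_v|g_j(v)|,\qquad \Gamma_0=\psi\min_{2\le j\le k}|g_j(0)|.$$
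Probabilities in the next two propositions refer jointly to the data and the sampler.

PROPOSITION 1 (Jamming). *Assume (X), (Z) and (T). Suppose that either*

(i) *$\sigma=o(\sqrt{\log n/n})$, or*

(ii) *($\kappa$) holds with $\Gamma\kappa<\sqrt{\alpha+1}-\sqrt7/2$.*

*Then there is $c>0$ such that, with probability tending to one,*
$$\beta_1^t=1,\qquad \beta_2^t=\dots=\beta_k^t=0,\qquad R(\beta^t)\ge\rho(0)$$
*simultaneously for all $t\le\exp\{c\sqrt{n\sigma/(r\log n)}\}$.*

Part (i) places no upper bound on the fixed signal strength or on $\psi$. The next result shows that the order $\sqrt{\log n/n}$ is exact.

PROPOSITION 2 (Good risk after linearly many iterations). *Assume (M), (T) and ($\kappa$), with $r\ge k-1$ and $\Gamma_0\kappa>\sqrt{\alpha+1}$. Then there is a constant $C$ such that, for every $\xi>0$,*
$$\sup_{t\ge Cn}P\{R(\beta^t)-R(\beta^*)>n^{-1/2+\xi}\}\to0.$$

REMARK 2. Take $k=2$ and a logit or probit link in (M). Then $g_2(v)=\{F(v+b_2)-F(v-b_2)\}/2$ on $[-1,1]$, so $\Gamma=\Gamma_0=\psi\{F(|b_2|)-1/2\}$. The transition therefore occurs within the window
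$$\sqrt{\alpha+1}-\sqrt7/2\ \le\ \Gamma\kappa\ \le\ \sqrt{\alpha+1}.$$
The left end is positive for all $\alpha\ge1$, and the ratio of the two ends tends to one as $\alpha\to\infty$.

REMARK 3. JT obtain the rate $n^{-1/2+\xi}$ with $r$ of order $\log^2n$. For that choice and under (M), consider the part of their smoothing range where $\sigma\ge n^{-1+\delta'}$ for some $\delta'>0$. The sampler can attain their rate in polynomial time only at the upper end, $\sigma\asymp\sqrt{\log n/n}$. There a low enough temperature ensures success, as JT anticipated, because $\Gamma_0$ is proportional to $\psi$. Below that order no fixed temperature helps. Averaging or voting over the jammed iterates does not help either, since the resulting rule uses only $x_1$ and noise.

**4. Proofs.** Throughout, $n$ is large, and $c,C$ are positive constants that depend only on the fixed quantities. Put
$$L=\log n,\qquad D=\sqrt{nrL},\qquad Q=\sqrt{\sigma rL/n},\qquad a=\sqrt{2\log(1/\varepsilon)}.$$
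Condition (T) gives $r\le n^{1/6}$, $rL=o(n\sigma)$, $Q=o(\sigma)$ and $a^2=O(L)$.

Write $P_nf=n^{-1}\sum_if(m_i)$. For $j\ge2$, define the *score* and the *drift* by
$$S_j=X_j^TW,\qquad d_j=-\frac{\partial U}{\partial z_j}=-n^{-1/2}\sum_is^{(i)}x_j^{(i)}\ell'(m_i).$$
Since the covariates are signs,
$$\partial d_j/\partial z_j=-P_n\ell'',\qquad |\partial d_j/\partial z_l|\le P_n|\ell''|.\tag{2}$$

A variable is *large* if $|z_j|>3L$. An iteration is *regular* if $\beta_1$ stays equal to $1$, all $|S_j|$ and $|N_j|$ are at most $L$, and no large variable is deleted.

We use Lemmas 4–6 of Section 4.3, whose proofs do not depend on Sections 4.1 and 4.2. Statements about the chain are conditional on data satisfying Lemma 4 and, in Section 4.1, Lemma 1.

4.1. *The jamming regime.* The *restricted chain* omits Step 2a and skips the informative variables in Step 2b. Its state space $\mathcal N$ consists of the states with $\beta_1=1$ and only noise variables active. Its invariant law $\omega^0$ is the posterior conditioned on $\mathcal N$.

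Let $\mu_t$ be its law at time $t$, and let $H_t=\mathrm{KL}(\mu_t,\omega^0)$. With $C_1$ from Lemma 4, define the nonrandom set
$$\mathcal R=\{z\in\mathcal N:\ |\tilde\beta|_2\le n^{3/4},\ n\psi(R(\beta)-\rho(0))\le(2C_1+2)D\}.$$
Let $\mathcal V$ consist of the states in $\mathcal R$ that have a vacancy, meaning $|J|<r$.

PROPOSITION 3 (Total vacancy time). *Assume (X), (Z) and (T). There is $c>0$ such that, for data in an event of probability tending to one and $T\le\exp\{c\sqrt{n\sigma/(rL)}\}$,*
$$\sum_{t<T}\mu_t(\mathcal V)\le\frac{CL^{3/2}}{\varepsilon}\,\frac nK\,\sqrt{\frac{r^3}{n\sigma}}.\tag{3}$$

The right side is polynomial in $n$, although $T$ may be far larger. The proof combines the next three lemmas.

LEMMA 1. *With probability tending to one, the following hold. Parts (b)–(d) are uniform over $z\in\mathcal R$.*

(a) *$H_0\le CD$, and $\mu_t(\mathcal N\setminus\mathcal R)\le e^{-D}$ for all $t$.*

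(b) *$|d_j|\le(\Gamma+o(1))\sigma\sqrt n$ for informative $j$, and $|d_j|\le1/L$ for inactive noise $j$.*

(c) *$|P_n\ell''|\le CQ$ at every $z'\in\mathcal N$ with $|z'-z|_1\le\sqrt n$.*

(d) *At least $K/20$ inactive noise variables have $|d_j|\ge4\theta$, where $\theta=c_1\sqrt\sigma$ for a constant $c_1>0$.*

PROOF. On $\mathcal N$, the offset $u=\tilde x^T\tilde\beta$ is independent of $(y,x_1,\dots,x_k)$. Hence
$$R(\beta)=E\rho(u)\ge\rho(0).\tag{4}$$

Let $\pi^0$ be the prior conditioned on $\mathcal N$. The measure $\nu=e^{U(0)-U}\pi^0/\pi^0(\{0\})$ is invariant and gives mass one to $0$. Thus $\mu_t\le\nu$ for all $t$, and $H_0=\log\nu(\mathcal N)$. We have
$$\pi^0(\{0\})\ge e^{-2(r+1)},\qquad \pi^0(|\tilde\beta|_2>n^{3/4})\le2^{r/2}e^{-n^{3/2}/4},\qquad 0\le U\le n\psi.$$
Where $|\tilde\beta|_2\le n^{3/4}$, Lemma 4 gives $U(0)-U\le2C_1D-n\psi(R-\rho(0))$. Together with (4), these bounds prove (a).

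By (Z) and continuity, there is $\eta>0$ such that $\rho(v)\ge\rho(0)+\eta$ for $|v|\ge1-2\eta$. So $P(|u|>1-2\eta)\le CD/n$ on $\mathcal R$. Passing from $z$ to $z'$ as in (c) changes $u$ by at most $\sigma$. Lemma 5 and $\int\ell''=0$ then give
$$|EP_n\ell''|\le C\sigma^2+C\sigma D/n\le CQ$$
at $z'$. At $z$, the same lemma gives $EP_n(\ell')^2\ge c\sigma$, and $|Ed_j|\le(\Gamma+o(1))\sigma\sqrt n$ for $j\le k$. For an inactive noise variable, $Ed_j=0$ by independence. Lemma 4 now yields (b), (c) and $P_n(\ell')^2\ge c\sigma$.

For (d), fix $z\in\mathcal R$ and condition on the labels, $X_1$ and $X_J$. The drifts of the inactive noise variables are independent Rademacher sums with variance $P_n(\ell')^2$. By the Paley–Zygmund inequality, each has $d_j^2\ge P_n(\ell')^2/2$ with probability at least $1/12$. By Hoeffding's inequality, at least $K/20$ of them do so, except with probability $e^{-cK}$.

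Apply this on an $n^{-5}$-net of $\mathcal R$ in the $\beta$ coordinates, chosen separately within each model. The net has $e^{O(rL)}=e^{o(K)}$ points. Moving to the nearest net point changes each drift by $o(\sqrt\sigma)$. This proves (d). $\square$

Put $\Lambda=c_2\sqrt{n/(rL)}$ for a small constant $c_2>0$, and let
$$h=\theta\Lambda/4=(c_1c_2/4)\sqrt{n\sigma/(rL)}.$$
For a noise index $j$, let $\mathcal G_j$ be the set of $z\in\mathcal N$ with the following two properties:

- $0<|z_j|\le3L$;
- $2\theta\le|d_j|\le1$ whenever $z_j$ is replaced by any value in $[-\Lambda,\Lambda]$.

In such a state, a small active coefficient lies on a long slope of $U$.

LEMMA 2. *From any $z\in\mathcal V$, the restricted chain moves to $\bigcup_j\mathcal G_j$ with probability at least $cK\varepsilon$.*

PROOF. For inactive noise $j$, Lemmas 1(b) and 6(a) give $P(|S_j|>v)\le Ce^{-v^2/2}$ for $0\le v\le L$. Integrating this bound gives $E\{e^{S_j^2/2}1[|S_j|\le L]\}\le CL^2$. Therefore, with probability $1-o(1)$,
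$$\max_j|S_j|\le L\qquad\text{and}\qquad\sum_{j>k,\ j\notin J}e^{S_j^2/2}\le KL^3.$$
Fix such a $W$, and fix one of the indices $j$ in Lemma 1(d).

Consider the event that no large variable is deleted and that $j$ is the only inactive variable inserted. Along this event there is room for $j$ when it is visited. By Lemma 6(c), the event has probability at least
$$c\varepsilon\,(1-C\varepsilon KL^3)(1-re^{-L^2/4})\ge c\varepsilon/2,$$
because $K\varepsilon\le Cr\sigma/\sqrt n$. These events are disjoint for different $j$. Step 3 then completes a regular iteration with probability $1-o(1)$.

It remains to check that the new state $z'$ lies in $\mathcal G_j$. By Lemma 6(d), $|z'-z|_1\le3rL$ and, almost surely, $0<|z'_j|\le3L$. By (2) and Lemma 4,
$$|d_j(z')-d_j(z)|\le C\sigma rL=o(\theta).$$
By (2) and Lemma 1(c), moving $z_j'$ within $[-\Lambda,\Lambda]$ changes $d_j$ by at most $2C\Lambda Q=2Cc_2\sqrt\sigma$. This is at most $\theta$ when $c_2$ is small. Since $4\theta\le|d_j(z)|\le1/L$, we obtain $z'\in\mathcal G_j$. $\square$

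LEMMA 3. *For every $t$,*
$$\sum_j\mu_t(\mathcal G_j)\le2re^{-h}+CrL\theta^{-1}(H_t-H_{t+1}).$$

PROOF. Take expectations under the joint law of $(z,Y)$ in which $z\sim\omega^0$ and $Y$ comes from Step 1. Put $f=d\mu_t/d\omega^0$, $\bar f=E(f\mid J,Y)$ and $\phi=\sqrt f$.

The rest of the iteration uses only $(J,Y)$, so data processing gives $H_{t+1}\le E\bar f\log\bar f$. Relative entropy dominates squared Hellinger distance. Hence
$$H_t-H_{t+1}\ge Ef\log(f/\bar f)\ge E\big(\sqrt f-\sqrt{\bar f}\big)^2\ge E\operatorname{Var}(\phi\mid J,Y).\tag{5}$$

Fix a model $J\ni j$ and all coordinates except $z_j$, in such a way that the slope condition defining $\mathcal G_j$ holds. Let $w$ be the conditional density of $v=z_j$, and regard $\phi$ as a function of $v$. We have $(\log w)'=d_j-\sigma^2v/n$. After a reflection if necessary, we may assume that $(\log w)'\ge\theta$ on $[-\Lambda,\Lambda]$.

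Let $p(v,v')$ be the transition density obtained by drawing $Y$ given $v$, and then redrawing only this coordinate given $Y$. On the fixed line,
$$\mathcal E:=E\operatorname{Var}(\phi\mid Y)=\frac12\iint\{\phi(v)-\phi(v')\}^2w(v)p(v,v')\,dv\,dv'.$$
Given $Y$, the new value is normal with mean $(v+S_j)/(1+\sigma^2/n)$ and variance $1/(1+\sigma^2/n)$. For $|v|\le\Lambda-4$, identity (12) with $\zeta=\pm4$ gives $P(|S_j|>4)\le2e^{-4}$. Thus $p(v,v')\ge c$ for such $v$ whenever $|v-v'|\le1$.

Write $\nabla\phi(v)=\phi(v+1)-\phi(v)$. For $|v|\le\Lambda-5$, monotonicity of $w$ gives
$$\nabla\phi(v)^2w(v)\le2\int_v^{v+1}\big[\{\phi(v)-\phi(v')\}^2w(v)+\{\phi(v+1)-\phi(v')\}^2w(v+1)\big]dv'.$$
Consequently $\int_{|v|\le\Lambda-5}(\nabla\phi)^2w\le C\mathcal E$.

The next step is an elementary discrete Hardy inequality; see Miclo (1999) for their use with Markov chains. Let $m=\lfloor\Lambda/2\rfloor$ and $|v|\le3L$. Write $\phi(v)=\phi(v+m)-\sum_{i=0}^{m-1}\nabla\phi(v+i)$. Apply Cauchy–Schwarz with weights $e^{i\theta}$, and use $w(v)\le e^{-i\theta}w(v+i)$. This gives
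$$\phi(v)^2w(v)\le2e^{-m\theta}\phi(v+m)^2w(v+m)+\frac2{1-e^{-\theta}}\sum_{i=0}^{m-1}\nabla\phi(v+i)^2w(v+i).$$
Integrate over $|v|\le3L$. No point lies in more than $6L+1$ of the shifted intervals, so
$$\int_{|v|\le3L}\phi^2w\le2e^{-h}\int\phi^2w+CL\theta^{-1}\mathcal E.$$

Finally, integrate over the other coordinates, and sum over models and over $j\in J$. Conditioning on additional coordinates can only decrease an expected conditional variance, and each model has at most $r$ members. The lemma now follows from (5). $\square$

PROOF OF PROPOSITION 3. Lemma 2 gives $cK\varepsilon\,\mu_t(\mathcal V)\le\sum_j\mu_{t+1}(\mathcal G_j)$. Sum over $t<T\le e^{h/2}$, and apply Lemmas 3 and 1(a). The entropy differences telescope, leaving
$$cK\varepsilon\sum_{t<T}\mu_t(\mathcal V)\le2re^{-h/2}+CrLD/\sqrt\sigma.$$
This implies (3). $\square$

PROOF OF PROPOSITION 1. Run the full and restricted chains with the same random numbers. They agree until the first iteration $\tau$ in which the full chain changes $\beta_1$ or inserts an informative variable. By (4), it suffices to show that $P(\tau\le T)\to0$ for $T=\lfloor e^{h/2}\rfloor$.

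The informative variables are visited first. Thus none can enter during an iteration that starts with $r$ active noise variables.

For a start in $\mathcal V$, let $\bar d=(\Gamma+o(1))\sigma\sqrt n$ be the bound in Lemma 1(b). For $j\le k$, Lemma 6(a) gives
$$E\min\{1,\varepsilon e^{S_j^2/2}\}\le\varepsilon+4\varepsilon\int_0^av\,e^{\{v^2-(v-\bar d)_+^2\}/2}dv\le CLe^{-(a-\bar d)_+^2/2}.$$
The last step uses $\varepsilon=e^{-a^2/2}$ and the fact that the exponent in the integral is nondecreasing. Lemmas 1(a) and 6(b)–(d) now yield
$$P(\tau\le T)\le T(e^{-D}+2e^{-n})+\big\{CLe^{-(a-\bar d)_+^2/2}+e^{-L^2/10}\big\}\sum_{t<T}\mu_t(\mathcal V).$$
The first term tends to zero because $h=o(D)$. The contribution of $e^{-L^2/10}$ tends to zero by (3).

In case (i), $a\bar d=o(L)$, so $e^{-(a-\bar d)_+^2/2}\le\varepsilon n^{o(1)}$. By (3) and (T), the remaining term is at most $n^{-\delta/2+o(1)}$.

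In case (ii), $\varepsilon=n^{-\alpha-1+o(1)}$, and the right side of (3) is $n^{7/4+o(1)}$. The remaining term is then at most
$$n^{7/4-(\sqrt{\alpha+1}-\Gamma\kappa)^2+o(1)},$$
which tends to zero. $\square$

4.2. *The successful regime.*

PROOF OF PROPOSITION 2. We may assume that $\xi<1/2$ and, after changing signs of covariates, that all $b_j>0$. Put $\Delta=n^{-1/4+\xi/4}$ and $e=\tilde\beta-\tilde\beta^*$. Define
$$\mathcal S=\{\beta_1=1;\ 0\le\beta_j\le b_j+\Delta\text{ for }2\le j\le k;\ |\beta_j|\le\Delta\text{ for }j>k\}.$$
We first follow the chain for $n^2$ iterations, stopping it if it leaves $\mathcal S$.

*The drift.* On $\mathcal S$, the offset $|\tilde x^T\tilde\beta|$ is at most a constant less than one. Under (M), $(p_+-p_-)(v\mid\tilde x)=F(v+\tilde x^T\tilde\beta^*)-1/2$ for $|v|\le1$. Lemmas 4 and 5 therefore give, uniformly on $\mathcal S$,
$$d_j=\psi\sigma\sqrt n\,E\{x_jF(-\tilde x^Te)\}+o(\Delta)=-\chi_j\sigma\sqrt n\,e_j+o(\Delta),\tag{6}$$
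where $c\le\chi_j\le C$. For the second equality, average over $x_j=\pm1$ and use the mean value theorem.

*The fluctuations.* With probability tending to one, all iterations under consideration are regular. By Lemma 6(a), the variable $S_j-d_j+N_j$ has conditional moment generating function at most $e^{2\zeta^2}$ for $|\zeta|\le L$. Its sum over $m$ consecutive iterations thus exceeds $L\sqrt m$ in absolute value with probability at most $2e^{-L^2/8}$. By a union bound, we may assume that this happens for no $j$ and no time interval.

Consider $m$ consecutive iterations, each ending with $j$ active. Suppose that $\varsigma e_j\ge v\ge\Delta/4$ at the start of each, for a fixed sign $\varsigma$. By (6) and Lemma 6(d), the total change in $\varsigma z_j$ is at most
$$L\sqrt m-cmv\sigma\sqrt n\ \le\ L^2/v.\tag{7}$$

*Entry.* During the first $\lceil L^3\rceil$ iterations, $|\tilde\beta|_1=o(1)$. Also $a=(1+o(1))\sqrt{2(\alpha+1)L}$. By (6) and the assumption on $\Gamma_0\kappa$, there is $\eta>0$ such that $d_j\ge(1+3\eta)a$ for all $j\le k$ during this period.

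With probability tending to one, we then have $S_j\ge(1+2\eta)a$ and $|N_j|\le\eta a$ for all these variables and iterations. Each informative variable finds room in the first scan, since $r\ge k-1$. An active variable always has room to remain. If $z_j\ge0$, Lemma 6(c) shows that its inclusion odds are at least $n^c$.

Hence, with probability tending to one, every informative variable is included in each of these iterations, and each $z_j$ increases by at least one every time. At the end of the period, $z_j\ge L^3$ for $2\le j\le k$.

*Approach to $\beta^*$.* We argue deterministically on the events just described. Until $\beta_j$ reaches $b_j/2$, inequality (7) with $v=b_j/2$ keeps $z_j\ge L^3-CL^2>3L$. By induction the variable remains large and is not deleted. From then until $e_j\ge-\Delta/2$, inequality (7) with $v=\Delta/2$ keeps $\beta_j\ge b_j/2-o(1)$.

Next, suppose that $|e_j|$ crosses above $\Delta/2$, for any $j\ge2$. The variable is then large. By Lemma 6(d) and (7), the overshoot during this excursion is at most
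$$(\sigma/\sqrt n)(3L+2L^2/\Delta)=o(\Delta).$$
So the chain never leaves $\mathcal S$, and a coordinate that has reached $|e_j|\le\Delta/2$ subsequently satisfies $|e_j|\le\Delta$.

Suppose now that $-2v\le e_j<-v$ for an informative $j$, with $v\ge\Delta/4$. The first bound in (7) forces $e_j\ge-v$ within $C/\sigma^2$ iterations, since otherwise $z_j$ would increase by more than $v\sqrt n/\sigma$. Only $O(L)$ such halvings are needed, and $L/\sigma^2=O(n)$. Thus, for a constant $C_2$ not depending on $\xi$, the state at time $T_0=\lceil C_2n\rceil$ lies in
$$\mathcal S_0=\{\beta_1=1,\ |e|_\infty\le\Delta\}$$
with probability tending to one.

On $\mathcal S_0$, disagreement with the Bayes rule requires $|x^T\beta^*|\le|\tilde x^Te|$. Therefore
$$R(\beta)-R(\beta^*)\le CE(\tilde x^Te)^2\le Cr\Delta^2.\tag{8}$$

*Later times.* By Step 3, the law of $\beta^{T_0}$ has density at most $(2n/\sigma^2)^{r/2}$ on each model. The prior density on $\mathcal S_0$ is at least $e^{-CrL}$. By (8) and Lemma 4, the restriction of this law to $\mathcal S_0$ is dominated by
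$$\exp\{n\psi R(\beta^*)+n^{1/2+\xi/2+o(1)}\}\,e^{-U}\pi.\tag{9}$$
This measure is invariant, so the domination persists under further iterations.

Consider the set where $R-R(\beta^*)>n^{-1/2+\xi}$. On its part with $|\tilde\beta|_2\le n^{3/4}$, we have $U\ge n\psi R(\beta^*)+\psi n^{1/2+\xi}-C_1D$. The remaining part has prior mass at most $2^{r/2}e^{-n^{3/2}/4}$. Hence (9) gives the set mass $o(1)$. This proves the claim uniformly over $t\ge T_0$. $\square$

4.3. *Supplementary results on the data and on one iteration.* Here only (X) and (T) are assumed. The function $\ell(v)-\psi1[v\le0]$ and the first three derivatives of $\ell$ are all $O(e^{-v^2/4})$. Also $\int\ell'=-\psi$ and $\int\ell''=0$. Let $\mathcal F=\{\ell',(\ell')^2,\ell'',|\ell''|\}$.

LEMMA 4. *With probability tending to one, the following hold.*

(a) *$|X_j^TX_l|\le C\sqrt{L/n}$ for $2\le j<l\le K$, and $X_1^TM_IX_1\ge c$ for all $|I|\le r$.*

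(b) *Uniformly over $|J|\le r+1$, $|\tilde\beta|_2\le n$, $j\ge2$ and $f\in\mathcal F$,*
$$|U-n\psi R|\le C_1D,\qquad|P_nf-EP_nf|\le CQ,\qquad|d_j-Ed_j|\le C\sqrt n\,Q.$$
*In particular, $P_n|\ell''|\le C\sigma$ and $|d_j|\le C\sigma\sqrt n$.*

PROOF. The first claim in (a) follows from Hoeffding's inequality and a union bound.

For the second, put $x_1^\perp=x_1-\sum_{j=2}^kE(x_1x_j)x_j$. This variable is bounded, has positive second moment, and is orthogonal to every $x_j$ with $j\ge2$. With probability tending to one, its normalized column has squared norm at least $c$ and inner products $O(\sqrt{L/n})$ with all $X_j$, $j\ge2$. Its projection on the columns indexed by $I\cup\{2,\dots,k\}$ then has squared norm $O(rL/n)$. Thus $X_1$ stays at distance at least a positive constant from the span of $X_I$. The claim follows because $M_I$ dominates the projection onto the orthogonal complement of that span.

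For (b), the bounded conditional density of $x_1$ gives $|EU-n\psi R|\le Cn\sigma\le CD$. It also gives $E|f(m_i)|+Ef(m_i)^2\le C\sigma$. The parameter set has an $n^{-5}$-net with $e^{O(rL)}$ points. On the net, apply Hoeffding's inequality to $U$ and Bernstein's inequality to the other sums, using $rL\le n\sigma$. Within each model, all these functions are Lipschitz in $\tilde\beta$ with constant at most $n^3$. This extends the bounds beyond the net. $\square$

LEMMA 5. *Let $\beta_1=1$, $u=\tilde x^T\tilde\beta$, $f\in\mathcal F$ and $\varsigma=\pm1$, and fix $\eta>0$. The left side of*
$$E\{f(sx^T\beta/\sigma)1[s=\varsigma]\mid\tilde x\}=\sigma p_\varsigma(-u\mid\tilde x)\int f+O(\sigma^2)\tag{10}$$
*is always $O(\sigma)$, and (10) holds uniformly on $|u|\le1-\eta$. Consequently,*
$$\frac{Ed_j}{\sigma\sqrt n}=\psi E\{x_j(p_+-p_-)(-u\mid\tilde x)\}+O\{\sigma+P(|u|>1-\eta)\}.\tag{11}$$

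PROOF. The left side of (10) equals $\sigma\int f(v)p_\varsigma(\varsigma\sigma v-u\mid\tilde x)\,dv$. If $|u|\le1-\eta$, the density in this integral differs from $p_\varsigma(-u\mid\tilde x)$ by at most $C_\eta\sigma|v|$ for every real $v$. This proves (10). For (11), take $f=\ell'$, multiply by $-\varsigma x_j$, sum over $\varsigma$ and average over $\tilde x$. $\square$

LEMMA 6. *At any state with $\beta_1=1$, for all real $\zeta$,*
$$Ee^{\zeta S_j}=\exp\{\zeta^2/2+U(z)-U(z+\zeta\mathbf 1_j)\},\tag{12}$$
*where $\mathbf 1_j$ is the $j$th coordinate vector. Suppose further that the data satisfy Lemma 4 and that $|\tilde\beta|_2\le n^{3/4}$. Then the following hold for an iteration of the full or the restricted chain.*

(a) *$Ee^{\zeta(S_j-d_j)}\le e^{\zeta^2/2+C\sigma\zeta^2}$ for $|\zeta|\le L$. Hence $P(|S_j-d_j|>v)\le4e^{-v^2/2}$ for $0\le v\le L$.*

(b) *The sign $\beta_1$ changes with probability at most $2e^{-n}$.*

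(c) *Suppose that $\beta_1$ has not changed, $\max_l|S_l|\le L$, and no large variable has yet been deleted. If $j$ is visited with $|I|<r$, its inclusion odds are at least $e^{L^2/4}$ when $j$ is large. Otherwise they are within constant factors of $\varepsilon\exp\{(z_j+S_j)^2/2\}$.*

(d) *The iteration is regular with probability at least $1-e^{-L^2/10}$. In that case $|z'-z|_\infty\le3L$, and every $j$ in the new model satisfies*
$$z_j'-z_j=S_j+N_j+O(n^{-1/4}L).$$

PROOF. The normalizing constant of the density of $W_i$ is $e^{-\ell(m_i)}$. Completing the square in each coordinate gives (12). Taylor's formula, (2) and Lemma 4 give the first bound in (a). Chernoff's inequality gives the second.

For (b), put $Y=Y(1)=X_Jz_J+W$. The odds of a sign change are
$$\exp\{-2n\sigma^{-2}X_1^TM_JX_1-2\sqrt n\,\sigma^{-1}X_1^TM_JY\}.$$
Let $\iota=r\sqrt{L/n}$. By Lemma 4(a), $A_I-\mathrm{Id}$ has absolute row sums $O(\iota)$ for $|I|\le r$. Power series give the same bound for $A_I^{-1}-\mathrm{Id}$ and $A_I^{-1/2}-\mathrm{Id}$. Moreover,
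$$M_IX_I=(\sigma^2/n)X_IA_I^{-1},\qquad(\sigma^2/n)|z|_2\le\sigma n^{1/4}.\tag{13}$$
Thus $|M_JY|_2\le|W|_2+1$. The density of $W$ is at most $e^{n\psi}$ times the standard normal density, so $|W|_2\le C\sqrt n$ except with probability $e^{-n}$. On that event, the odds are at most $\exp\{-cn/\sigma^2+Cn/\sigma\}\le e^{-n}$.

For (c), write
$$Y=X_Iz_I+X_jz_j+W',\qquad W'=W+\sum_{l\in J\setminus(I\cup\{j\})}X_lz_l.$$
Here $z$ is the state at the start of the iteration, so newly inserted coordinates of $z_I$ are zero. Every coefficient in the last sum is at most $3L$ in absolute value. Hence $X_l^TW'=S_l+O(\iota L)$ for $l\in I\cup\{j\}$. Together with (13), this gives
$$q=1+O(\iota),\qquad X_j^TM_IY=\{1+O(\iota)\}z_j+S_j+O(\iota L).$$
Substitute these expressions into (1). If $|z_j|\le3L$, the error in the exponent is $O(\iota L^2)=o(1)$. If $|z_j|>3L$, the exponent is at least $L^2/2$, while $\log(1/\varepsilon)=O(L)$.

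For (d), combine (a)–(c), the bound $|d_j|\le C\sqrt L$, the normal tail bound and a union bound over $j$. This gives the stated probability. On a regular iteration with final model $I$, write $Y=X_Iz_I+W'$, where $W'$ includes the deleted coordinates as above. Step 3 gives
$$z_I'-z_I=A_I^{-1}X_I^TW'+A_I^{-1/2}N_I-(\sigma^2/n)A_I^{-1}z_I.$$
Coordinatewise, this equals $S_I+N_I+O(\iota L+\sigma n^{1/4})$, and the error is $O(n^{-1/4}L)$. Deleted coordinates change by at most $3L$. $\square$

**5. Discussion.** In the risk analysis of JT, the size limit controls overfitting and a small $\sigma$ controls bias. Proposition 1 shows that together they can keep the sampler away from every informative variable. In the example of Section 1, the law of the chain remains at total variation distance $1-o(1)$ from the posterior for a stretched exponential time, although the covariates are independent and the Bayes rule is linear and sparse.

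Proposition 2 concerns prediction only. It does not assert that the chain mixes in $O(n)$ iterations, or that noise variables are excluded. The informative variables enter first, and the noise coefficients stay too small to do much harm.

The exact constant inside the window of Remark 2 remains open. Our proofs do not cover $\sigma\le1/n$ or size limits beyond (T). They also use the empty start and the position of the informative variables at the beginning of the scan. Finally, the lower bound applies to this sampler and is not a hardness result for the classification problem. It would be useful to know whether swap moves made conditionally on the latent variables prevent jamming, or whether moves that integrate out the latent variables are needed.

## REFERENCES

ASCOLANI, F. and ZANELLA, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.

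BALASUBRAMANIAN, K., CHEWI, S., ERDOGDU, M. A., SALIM, A. and ZHANG, S. (2022). Towards a theory of non-log-concave sampling: First-order stationarity guarantees for Langevin Monte Carlo. In *Proceedings of the Conference on Learning Theory*.

CHEN, L.-Y. and LEE, S. (2018). Best subset binary prediction. *J. Econometrics* **206** 39–56.

CHEN, Z., MOSSEL, E. and ZADIK, I. (2023). Almost-linear planted cliques elude the Metropolis process. In *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms*.

JIANG, W. and TANNER, M. A. (2008). Gibbs posterior for variable selection in high-dimensional classification and data mining. *Ann. Statist.* **36** 2207–2231.

JOHNDROW, J. E., SMITH, A., PILLAI, N. and DUNSON, D. B. (2019). MCMC for imbalanced categorical data. *J. Amer. Statist. Assoc.* **114** 1394–1403.

LIU, K., MOHANTY, S., RAGHAVENDRA, P., RAJARAMAN, A. and WU, D. X. (2024). Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.

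MICLO, L. (1999). An example of application of discrete Hardy's inequalities. *Markov Process. Related Fields* **5** 319–330.

SYRING, N. and MARTIN, R. (2023). Gibbs posterior concentration rates under sub-exponential type losses. *Bernoulli* **29** 1080–1108.

TIERNEY, L. (1994). Markov chains for exploring posterior distributions (with discussion). *Ann. Statist.* **22** 1701–1762.

YANG, Y., WAINWRIGHT, M. J. and JORDAN, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* **44** 2497–2532.

ZHANG, Y., LIANG, P. and CHARIKAR, M. (2017). A hitting time analysis of stochastic gradient Langevin dynamics. arXiv:1702.05575.
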